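# TIGHT BOUNDS ON PRIVACY AMPLIFICATION BY RANDOM SPARSIFICATION OF ITERATES IN SMOOTH STRONGLY CONVEX DECENTRALIZED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribero, Chen and Vikalo propose that a node which withholds a fraction $q$ of the entries of each iterate may reduce the variance of its privacy noise by the factor $1-q$. Withheld entries, however, stay in the state and affect later messages. We determine the reduction that is available when the transmitted entries are chosen uniformly at random and the number of rounds is large. Consider a node running unconstrained noisy gradient descent on a $\mu$-strongly convex, $L$-smooth loss, with constant step $\alpha\le 2/(L+\mu)$ and additive inputs from its neighbors. In the worst case over losses and inputs, the factor is $\min\{1,(1-q)L/(\alpha\mu^2)\}$ up to absolute constants. At $\alpha=2/(L+\mu)$ we find it exactly, and it is below one if and only if $q>((L-\mu)/(L+\mu))^2$. For the surplus algorithm of Ribero, Chen and Vikalo, with a fixed window and steps of order $t^{-\zeta}$, $1/2<\zeta\le1$, there is asymptotically no reduction. This holds on every graph sequence and for all smooth losses that differ by a linear term.

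**Key words.** Decentralized optimization, differential privacy, sparsification, amplification by iteration, lower bounds

**AMS subject classifications.** 68P27, 68W15, 90C25

## 1. Introduction.

In decentralized optimization, $n$ nodes exchange messages with their neighbors in order to solve

$$\min_{\mathbf x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(\mathbf x),\tag{1.1}$$

where $f_i$ depends on records held by node $i$. A node can protect its records by adding Gaussian noise to its gradients, and it can save bandwidth by sending only $k$ of the $d$ entries of its state. One would like the second measure to help with the first. Ribero, Chen and Vikalo [15] pursue this idea on directed graphs. Their Theorem 2.7 counts only the transmitted entries, and so multiplies the required noise variance by $k/d=1-q$.

Such a count is natural when the unsent entries of a gradient are discarded. An entry of the state, in contrast, accumulates past gradients, and the curvature of the loss couples it to the other entries. We ask how much amplification remains. Our results concern an observer of all messages, fresh uniform choices of the $k$ entries, and the limit of many rounds.

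- For a node with a single state vector, a $\mu$-strongly convex and $L$-smooth loss, and a constant step $\alpha\le2/(L+\mu)$, the worst-case factor has order $\min\{1,(1-q)L/(\alpha\mu^2)\}$. A fixed pair of quadratics gives the lower bound, whatever the neighbors send.
- At $\alpha=2/(L+\mu)$, the worst case over losses and neighbors' messages is exactly
$$\frac{1-q}{1-q+(\sqrt q-\rho)_+^2},\qquad \rho=\frac{L-\mu}{L+\mu}.$$
- For the algorithm of [15] with steps of order $t^{-\zeta}$, $1/2<\zeta\le 1$, and smooth losses that differ by a linear term, the sparsified messages are asymptotically as revealing as all the noisy gradients. The noise level of [15, Theorem 2.7] is insufficient when the window length is fixed, $k=1$ and $d$ is large.

**Notation.** We write $p=k/d$ and $q=1-p$, with $1\le k<d$. Norms without a subscript are Euclidean or spectral, and $x_+=\max\{x,0\}$. For $S\subseteq[d]$, $P_S$ is the projection on the coordinates in $S$, and $\mathbf e_S$ is the indicator vector of $S$ scaled to unit norm. We set $\mathbf e=\mathbf e_{[d]}$.

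### 1.1. Related work and significance.

When every iterate is released, the privacy of noisy gradient descent is given by Gaussian composition [8]. When only the last iterate is released, contraction amplifies privacy. This was discovered in [9] and developed in [7, 1], and Bok, Su and Altschuler [3] obtained the exact bound for smooth strongly convex losses. These last-iterate analyses need the intermediate states to be hidden, whereas a sparsifying node reveals a part of each one. To our knowledge, no tight bound was known in that case. It also behaves differently: for $\alpha\le2/(L+\mu)$, the bound of [3] depends on the curvature only through $1-\alpha\mu$, while ours grows with $L$.

Amplification by sparsifying model updates or data vectors is studied in [10, 5]. The algorithm of [15] sparsifies persistent states, following [6], and handles directed links with the surplus variables of [4]. Huo et al. [11] also state a factor $k/d$, for a decentralized momentum method with Top-$k$ selection. Data-dependent selection is outside our model. Minimax privacy–utility rates in the same trust model are studied in [13]; our subject is the privacy of the sparsified iteration itself.

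Our upper bounds use the shifted couplings of [9, 3], which are related to coupling by change of measure [2]. Lemma 4.1 is a form of fully adaptive Gaussian composition [16]. The new difficulty is that the coupled runs must agree on a random set of coordinates in every round. For small steps we achieve this by looking ahead at future sets, and then controlling the dependence that this creates.

**Organization.** Section 2 gives the model and the results, and section 3 evaluates the exact factor. Proofs are in section 4, and section 5 concludes.

## 2. Privacy of Sparsified Decentralized Algorithms.

### 2.1. Preliminaries.

**Differential privacy.** For random variables $\Pi,\Pi'$ and $\epsilon\ge0$, let

$$\mathrm{HS}_\epsilon(\Pi,\Pi')=\sup_E\ \{\Pr(\Pi\in E)-e^\epsilon\Pr(\Pi'\in E)\}.$$

An algorithm is $(\epsilon,\delta)$-DP if this quantity is at most $\delta$ for its outputs on any two datasets that differ in one record. For $N(\nu,1)$ and $N(0,1)$ it equals

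$$\delta(\epsilon;\nu)=\Phi(\nu/2-\epsilon/\nu)-e^\epsilon\,\Phi(-\nu/2-\epsilon/\nu),$$

where $\Phi$ is the standard normal distribution function [8]. This expression increases continuously and strictly from $0$ to $1$ as $\nu$ ranges over $(0,\infty)$.

We fix one node, and write $f,f'$ for its loss under two adjacent datasets. We assume $\sup_{\mathbf x}\|\nabla f(\mathbf x)-\nabla f'(\mathbf x)\|\le\Delta$. If the loss is a regularizer plus an average over $r$ records whose gradient entries are bounded by $D$, then $\Delta=2D\sqrt d/r$. In the examples of subsection 2.2 the gradient difference is $\pm\Delta\mathbf e$, so they respect this entrywise bound.

**Communication-constrained nodes.** Algorithm 2.1 describes the node. The rest of the network enters through vectors $\mathbf b^t$. Each $\mathbf b^t$ is an arbitrary function of the node's messages before round $t$ and of a random variable $\omega$, which collects the graphs and the other nodes' data and randomness. The node's noise vectors, its masks $S_t$, and $\omega$ are mutually independent. The *transcript* consists of $\omega$ and the node's messages.

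**Algorithm 2.1** Noisy gradient descent with sparsified iterates

> **Input:** horizon $T$, step $\alpha$, noise variance $\sigma^2$, $\mathbf x^0=\mathbf 0$
>
> **for** $t=1,\dots,T$ **do**
> 1. Mix: $\tilde{\mathbf x}^t=\mathbf x^{t-1}+\mathbf b^t$.
> 2. Update: $\mathbf x^t=\tilde{\mathbf x}^t-\alpha(\nabla f(\tilde{\mathbf x}^t)+\sigma\boldsymbol\xi^t)$, with $\boldsymbol\xi^t\sim N(0,I_d)$.
> 3. Draw a uniform $k$-subset $S_t\subset[d]$ and send $(S_t,P_{S_t}\mathbf x^t)$.

For example, a node of CHOCO-SGD [12] with random-$k$ compression and noisy full gradients has this form. The algorithm of [15] has a second state vector and is treated in subsection 2.3.

### 2.2. Amplification with a Constant Step Size.

In this subsection $f$ and $f'$ are $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$, and

$$0<\alpha\le\frac2{L+\mu},\qquad \rho=1-\alpha\mu .$$

With $\sigma=\Delta\sqrt T/\nu$, releasing every iterate is $(\epsilon,\delta(\epsilon;\nu))$-DP, and this is tight. We measure sparsification against that baseline.

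**Definition 2.1 (Amplification factor).** *Let $\delta_T(\epsilon,\nu)$ be the supremum of $\mathrm{HS}_\epsilon$ between the transcripts under $f$ and $f'$, over all such pairs of losses and all rules $\mathbf b^t$, when $\sigma=\Delta\sqrt T/\nu$. For fixed $d,k,\alpha,\mu,L$, define*

$$a_\star=\inf\Big\{a>0:\ \limsup_{T\to\infty}\delta_T(\epsilon,\nu)\le\delta(\epsilon;\nu\sqrt a)\ \text{ for all }\epsilon\ge0,\ \nu>0\Big\}.$$

Thus $a_\star$ is the factor by which the noise variance may be multiplied at equal privacy. Counting transmitted entries would give $a_\star=p$.

#### 2.2.1. Matching bounds.

**THEOREM 2.2.** *Let $\Lambda=pL/(\alpha\mu^2)$. Then*

$$\frac{\Lambda}{\Lambda+2}\ \le\ a_\star\ \le\ \min\{1,\ 196\,\Lambda\}.\tag{2.1}$$

*The lower bound holds for one pair of quadratics, independent of $T$, and for every rule $\mathbf b^t$.*

The quantity $\Lambda$ has a simple interpretation. A record displaces the state by $\Delta/\mu$ along a direction of low curvature. The $k$ transmitted entries measure this displacement, with an error caused by fluctuations in the other directions. If those directions have curvature $L$, the error has variance of order $\alpha\sigma^2/(pL)$. The signal-to-noise ratio of one measurement is then of order $\Lambda\Delta^2/\sigma^2$.

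#### 2.2.2. The exact factor.

Define

$$a(q,\rho)=\frac{p}{p+(\sqrt q-\rho)_+^2}.\tag{2.2}$$

**THEOREM 2.3.**

*(a) For all $T\ge1$, $\sigma>0$, $\epsilon\ge0$ and $\beta\in(0,1)$, Algorithm 2.1 is $(\epsilon,\delta(\epsilon;\nu_T)+\beta)$-DP, where*

$$\nu_T^2=\frac{\Delta^2}{\sigma^2}\left(a(q,\rho)\,T+\frac{1}{(\alpha\mu)^2}\sqrt{\frac{T\ln(1/\beta)}2}\right).$$

*In particular, $a_\star\le a(q,\rho)$.*

*(b) If $\alpha=2/(L+\mu)$, then $\delta_T(\epsilon,\nu)\to\delta(\epsilon;\nu\sqrt{a(q,\rho)})$ for all $\epsilon,\nu$. Hence $a_\star=a(q,\rho)$, and $a_\star<1$ if and only if $q>\rho^2$.*

*(c) If $\alpha\ge1/L$, the quadratics of Theorem 2.2 already give $a_\star\ge\frac45a(q,\rho)$.*

*Remark 2.4.* The example in part (b) uses adversarial inputs $\mathbf b^t$ and losses that depend on $T$. Part (c) shows that this freedom is worth at most a factor $5/4$. The example also works for any rule that chooses $k$ entries from earlier messages and independent randomness. At $\alpha=2/(L+\mu)$, uniform selection is therefore optimal among such rules.

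*Remark 2.5.* By [3, §4.1], the $j$-th iterate of noisy gradient descent from a fixed starting point has Gaussian privacy parameter

$$\nu^2=\frac{\Delta^2}{\sigma^2}\cdot\frac{(1+\rho)(1-\rho^j)}{(1-\rho)(1+\rho^j)}.$$

Suppose $j=d/k$ is an integer. A node could take blocks of $j$ local steps, mix only between blocks, and transmit the last iterate of each block piece by piece during the next one. Composition gives this node a factor at most $2p/(\alpha\mu)$. When $\Lambda\le1$, Theorem 2.2 shows that sending fresh entries at the same rate needs at least $L/(6\mu)$ times as much noise variance.

### 2.3. The Surplus Algorithm on Directed Graphs.

In Algorithm 2.2 of [15], node $i$ holds a state $\mathbf x_i$ and a surplus $\mathbf y_i$. Time is divided into windows of $\mathcal B$ rounds. Put $\ell=\lfloor t/\mathcal B\rfloor$, and let $\iota_t$ be $1$ in the last round of a window and $0$ otherwise. The update of coordinate $m$ is

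$$\begin{aligned}
x_{im}^{t+1}&=\sum_j[A_m^t]_{ij}x_{jm}^t+\iota_t\Big(\gamma y_{im}^{\ell\mathcal B}-\alpha_\ell\big[\nabla f_i(\mathbf x_i^{\ell\mathcal B})+\sigma\boldsymbol\xi_i^\ell\big]_m\Big),\\
y_{im}^{t+1}&=x_{im}^t-\sum_j[A_m^t]_{ij}x_{jm}^t+\sum_j[B_m^t]_{ij}y_{jm}^t-\iota_t\,\gamma y_{im}^{\ell\mathcal B}.
\end{aligned}\tag{2.3}$$

Here $\gamma\in(0,1)$, $A_m^t$ is row-stochastic and $B_m^t$ is column-stochastic. We use the conventions of the proofs in [15]: noise is added to the gradients only, and a withheld entry has weight zero at every other node. As in [6], the masks are fresh uniform $k$-subsets. The masks of $\mathbf x_i$ and $\mathbf y_i$ may be equal or independent. The transcript consists of the initial states, the weights and all messages.

**THEOREM 2.6.** *Fix any graph sequence and any $\mathcal B,\gamma,d,k$. Let the two losses of node $i$ be $f$ and $f'=f+\langle\mathbf v,\cdot\rangle+\mathrm{const}$, where $\nabla f$ is $L$-Lipschitz and $\|\mathbf v\|=\Delta>0$. Let $\alpha_\ell=c(\ell+1)^{-\zeta}$ with $c>0$. Assume that either $\zeta\in(1/2,1]$, or $f$ is linear and $\zeta\in[0,1]$. Run (2.3) for $K$ windows with $\sigma=\Delta\sqrt K/\nu$. Then the two transcripts satisfy*

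$$\lim_{K\to\infty}\mathrm{HS}_\epsilon(\Pi',\Pi)=\delta(\epsilon;\nu)\qquad\text{for all }\epsilon\ge0,\ \nu>0.$$

The limit is the privacy curve of releasing all $K$ noisy gradients in full. Flipping a label in logistic regression, or changing a response in least squares, changes the loss by an affine function. The theorem therefore covers both regression models tested in [15], with the $1/t$ steps used there, on every dataset.

**COROLLARY 2.7.** *Fix $\epsilon\ge0$, $\delta<1$, $\mathcal B$, $D$, $r$, $C>0$, and steps $\alpha_\ell=c(\ell+1)^{-\zeta}$ with $\zeta\in[0,1]$. Let $k=1$ and let $d$ be large enough. There are linear losses with gradient entries bounded by $D$ for which (2.3), with $\sigma^2=CT(1-q)d$, fails to be $(\epsilon,\delta)$-DP for every sufficiently large $T=K\mathcal B$.*

*Proof.* Change the gradient of one record from $-D\mathbf 1$ to $D\mathbf 1$. Theorem 2.6 applies with $\nu^2=\Delta^2K/\sigma^2=4D^2d/(r^2C\mathcal B)$, and $\delta(\epsilon;\nu)\to1$ as $d\to\infty$. ∎

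*Remark 2.8.* Theorem 2.7 of [15] places no condition on $\mathcal B$, and so it does not hold as stated. The convergence results of [15] also assume that the sparsified graph is strongly connected over each window. Requiring this for every coordinate forces $\mathcal B\ge1/(1-q)$. The factor $1-q$ is then safe, because only $T/\mathcal B$ gradients are computed. The same noise would suffice with no sparsification.

## 3. Numerical Results.

Table 1 evaluates (2.2) at $\alpha=2/(L+\mu)$, where it is exact. Counting transmitted entries is correct only in the first row. At condition number $19$, withholding $99\%$ of the entries does not halve the required variance.

| $L/\mu$ | $q=0.5$ | $q=0.9$ | $q=0.99$ | $q=0.999$ |
|---|---|---|---|---|
| 1 | 0.500 | 0.100 | 0.010 | 0.001 |
| 3 | 0.921 | 0.332 | 0.039 | 0.004 |
| 19 | 1 | 0.977 | 0.526 | 0.092 |
| 199 | 1 | 1 | 0.998 | 0.917 |

Table 1: The worst-case amplification factor $a_\star$ of Algorithm 2.1.

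## 4. Formal privacy theorems and proofs.

### 4.1. Coupling two runs.

**LEMMA 4.1.** *Let $\boldsymbol\xi=(\boldsymbol\xi^1,\dots,\boldsymbol\xi^T)$ be independent standard Gaussian vectors, independent of a random variable $\Omega$. Let $\mathbf h^t$ be a function of $(\Omega,\boldsymbol\xi^1,\dots,\boldsymbol\xi^{t-1})$. Suppose that $\Pi=\Psi(\Omega,\boldsymbol\xi)$, $\Pi'=\Psi'(\Omega,\boldsymbol\xi)$ and $\Psi'(\Omega,\boldsymbol\xi+\mathbf h)=\Psi(\Omega,\boldsymbol\xi)$. Then, for every $\nu>0$,*

$$\mathrm{HS}_\epsilon(\Pi,\Pi')\le\delta(\epsilon;\nu)+\Pr\Big(\sum_t\|\mathbf h^t\|^2>\nu^2\Big).$$

*Proof.* Set the shifts to zero from the first round in which their cumulative squared norm would exceed $\nu^2$. Append one unused Gaussian vector, with a shift that brings the total to exactly $\nu^2$. The resulting shifts $\bar{\mathbf h}^t$ still depend only on $\Omega$ and earlier noise.

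Let $G=\sum_t\langle\bar{\mathbf h}^t,\boldsymbol\xi^t\rangle$. Successive conditioning gives $\mathbb E e^{xG-x^2\nu^2/2}=1$ for all real $x$, so $G\sim N(0,\nu^2)$. Let $\mathbb Q$ have density $e^{-G-\nu^2/2}$ with respect to $\Pr$. Successive conditioning also shows that $(\Omega,\boldsymbol\xi+\bar{\mathbf h})$ has under $\mathbb Q$ the original law of $(\Omega,\boldsymbol\xi)$.

For an event $E$, put $F=\{\Psi'(\Omega,\boldsymbol\xi+\bar{\mathbf h})\in E\}$. Then $\mathbb Q(F)=\Pr(\Pi'\in E)$, and $\Pr(\Pi\in E)\le\Pr(F)+\Pr(\sum_t\|\mathbf h^t\|^2>\nu^2)$. Finally,

$$\Pr(F)-e^\epsilon\mathbb Q(F)\le\mathbb E\big(1-e^{\epsilon-G-\nu^2/2}\big)_+=\delta(\epsilon;\nu).\qquad∎$$

We apply the lemma with $\Omega$ consisting of $\omega$ and all masks, including future ones. Write $P_t=P_{S_t}$ and $s=\alpha\Delta$. Let $\mathcal F_t$ be generated by $\omega$ and by the masks and noise up to round $t$; we extend both sequences beyond $T$ when needed.

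Run Algorithm 2.1 with loss $f$. Let $\phi=\mathrm{id}-\alpha\nabla f$ and $\phi'=\mathrm{id}-\alpha\nabla f'$, and define

$$\Gamma_t(\mathbf z)=\phi(\tilde{\mathbf x}^t)-\phi'(\tilde{\mathbf x}^t-\mathbf z).$$

The map $\Gamma_t$ is $\mathcal F_{t-1}$-measurable and satisfies $\|\Gamma_t(\mathbf 0)\|\le s$. It is $\rho$-Lipschitz, because the gradient step is $\rho$-Lipschitz for $\alpha\le2/(L+\mu)$ (see [3, §2.2]).

We will choose controls $\mathbf u^t$, depending on $\Omega$ and on the noise before round $t$, such that

$$\mathbf z^0=\mathbf 0,\qquad \mathbf z^t=\Gamma_t(\mathbf z^{t-1})-\mathbf u^t,\qquad P_t\mathbf z^t=\mathbf 0.\tag{4.1}$$

By induction, $\mathbf x^t-\mathbf z^t$ is then the run with loss $f'$ and noise $\boldsymbol\xi^t-\mathbf u^t/(\alpha\sigma)$. Indeed, the two runs send the same messages, and so they receive the same inputs. Lemma 4.1 gives, for any $a>0$,

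$$\mathrm{HS}_\epsilon(\Pi,\Pi')\le\delta\Big(\epsilon;\frac{\Delta\sqrt{aT}}\sigma\Big)+\Pr\Big(\sum_{t=1}^T\|\mathbf u^t\|^2>as^2T\Big).\tag{4.2}$$

### 4.2. Upper bounds.

*Proof of Theorem 2.3(a).* If $q\le\rho^2$, take $\mathbf u^t=\Gamma_t(\mathbf 0)$. Then $\mathbf z^t=\mathbf 0$, and (4.2) applies with $a=1$.

Suppose $q>\rho^2$, and measure lengths in units of $s$. Put

$$\theta=\frac{\rho p}{\sqrt q\,(1-\rho\sqrt q)}\in[0,1),\qquad\lambda=\rho\sqrt q\,(1-\theta),\qquad R=p+(\sqrt q-\rho)^2.$$

Direct calculation gives

$$1-\lambda=\frac R{1-\rho\sqrt q},\qquad p+q\theta^2=\frac{pR}{(1-\rho\sqrt q)^2}.$$

Consequently,

$$\frac{p+q\theta^2}{(1-\lambda)^2}=a(q,\rho),\qquad\frac{\lambda(p+q\theta^2)}{q(1-\lambda)}=\theta(1-\theta).\tag{4.3}$$

Let $\mathbf w^t=\Gamma_t(\mathbf z^{t-1})$ and $\mathbf u^t=P_t\mathbf w^t+\theta(I-P_t)\mathbf w^t$. Then $\mathbf z^t=(1-\theta)(I-P_t)\mathbf w^t$, so (4.1) holds. With $W_t=\|\mathbf w^t\|^2$ and $N_t=\|P_t\mathbf w^t\|^2-pW_t$, we have

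$$\|\mathbf u^t\|^2=(p+q\theta^2)W_t+(1-\theta^2)N_t,$$

$$\sqrt{W_{t+1}}\le\rho\|\mathbf z^t\|+1=\lambda\sqrt{W_t-N_t/q}+1.$$

By convexity of the square, $W_{t+1}\le\lambda(W_t-N_t/q)+1/(1-\lambda)$. Also $W_1\le1$ and $W_T-N_T/q\ge0$. Summing over $t$ therefore yields

$$(1-\lambda)\sum_{t=1}^TW_t\le\frac T{1-\lambda}-\frac\lambda q\sum_{t=1}^TN_t.$$

Together with (4.3), this gives

$$\sum_{t=1}^T\|\mathbf u^t\|^2\le a(q,\rho)\,T+(1-\theta)\sum_{t=1}^TN_t.$$

The vector $\mathbf w^t$ is $\mathcal F_{t-1}$-measurable, and $\|\mathbf w^t\|\le1/(1-\rho)$ by induction. Hence $N_t$ is a martingale difference which, given $\mathcal F_{t-1}$, lies in an interval of length at most $(\alpha\mu)^{-2}$. By the Azuma–Hoeffding inequality, $\sum_tN_t\le(\alpha\mu)^{-2}\sqrt{T\ln(1/\beta)/2}$ with probability at least $1-\beta$. Now apply (4.2). Taking $\beta=1/T$ gives $a_\star\le a(q,\rho)$. ∎

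This coupling removes the remaining discrepancy in a coordinate in the round in which that coordinate is sent. For small steps it is cheaper to spread the removal over the preceding rounds.

*Proof of the upper bound in Theorem 2.2.* We already know that $a_\star\le a(q,\rho)\le1$.

First let $\alpha L>1/2$. If $p>\alpha\mu/2$, then $\Lambda>1/2$ and there is nothing to prove. Otherwise $\sqrt q-\rho\ge\alpha\mu-p\ge\alpha\mu/2$, and so $a(q,\rho)\le4p/(\alpha\mu)^2\le8\Lambda$.

Now let $\alpha L\le1/2$. Put $J=\lfloor1/(2\alpha L)\rfloor$, so that $1/4\le\alpha LJ\le1/2$.

*Step 1: the control.* For $t\ge1$, let $U_t=S_t\cup\dots\cup S_{t+J-1}$ be the set of coordinates due to be sent in the next $J$ rounds. For $t\ge2$, let $V_t=U_t\setminus U_{t-1}$, which is a subset of $S_{t+J-1}$. Define

$$\mathbf c^t=\frac1J\sum_{\tau=\max\{2,\,t-J+1\}}^{t}P_{V_\tau}\mathbf z^{\tau-1},\qquad\mathbf u^t=P_{U_t}\big(\Gamma_t(\mathbf z^{t-1})-\mathbf z^{t-1}\big)+\mathbf c^t.$$

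Then

$$\mathbf z^t=(I-P_{U_t})\Gamma_t(\mathbf z^{t-1})+P_{U_t}\mathbf z^{t-1}-\mathbf c^t.$$

A coordinate $m\in V_\tau$ is next sent in round $\tau+J-1$, and it stays in $U_t$ until then. Hence the terms of $\mathbf c^t$ have disjoint supports inside $U_t$, and

$$z_m^{\tau-1+j}=(1-j/J)\,z_m^{\tau-1}\qquad(0\le j\le J).$$

After that, $z_m^t$ remains zero until $m$ leaves $U_t$. Coordinates in $U_1$ also remain zero until they leave. It follows that $P_t\mathbf z^t=\mathbf 0$, and that

$$|z_m^t|\le(1-1/J)\,|z_m^{t-1}|\qquad(m\in U_t).\tag{4.4}$$

Moreover, $\mathbf z^t$ is $\mathcal F_{t+J-1}$-measurable, and $\mathbf u^t$ involves no noise from round $t$ or later.

*Step 2: the discrepancy stays bounded.* Write $\mathbf z=\mathbf z^{t-1}$, $P=P_{U_t}$ and $\mathbf g=\nabla f'(\tilde{\mathbf x}^t)-\nabla f'(\tilde{\mathbf x}^t-\mathbf z)$. Then $\Gamma_t(\mathbf z)=\mathbf z-\alpha\mathbf g+\Gamma_t(\mathbf 0)$. Smoothness and strong convexity give $\|\mathbf g\|^2\le L\langle\mathbf z,\mathbf g\rangle$ and $\langle\mathbf z,\mathbf g\rangle\ge\mu\|\mathbf z\|^2$ [14, §2.1]. By (4.4),

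$$\begin{aligned}
\|\mathbf z^t-(I-P)\Gamma_t(\mathbf 0)\|^2
&\le\|\mathbf z-\alpha\mathbf g\|^2-\|P(\mathbf z-\alpha\mathbf g)\|^2+(1-1/J)\|P\mathbf z\|^2\\
&\le\|\mathbf z-\alpha\mathbf g\|^2+2\alpha\|P\mathbf z\|\|\mathbf g\|-\|P\mathbf z\|^2/J\\
&\le\|\mathbf z\|^2-2\alpha\langle\mathbf z,\mathbf g\rangle+(J+1)\alpha^2\|\mathbf g\|^2\\
&\le(1-\alpha\mu)\|\mathbf z\|^2.
\end{aligned}$$

The last line uses $(J+1)\alpha L\le1$. Thus $\|\mathbf z^t\|\le(1-\alpha\mu/2)\|\mathbf z^{t-1}\|+s$, and

$$\|\mathbf z^t\|\le Z:=\frac{2s}{\alpha\mu}\qquad\text{for all }t.$$

*Step 3: removing the dependence on future masks.* The vector $\mathbf z^{t-1}$ depends on masks that make up $U_t$, so we cannot average $P_{U_t}$ directly. Let $t_0=\max\{t-J,0\}$, and restart the recursion at $t_0$ without control:

$$\hat{\mathbf z}^{t-1}=\Gamma_{t-1}\circ\dots\circ\Gamma_{t_0+1}(\mathbf z^{t_0}),\qquad\mathbf v^t=\Gamma_t(\hat{\mathbf z}^{t-1})-\hat{\mathbf z}^{t-1}.$$

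An empty composition is the identity. Both vectors are $\mathcal F_{t-1}$-measurable. Since $\rho Z+s\le Z$, we have $\|\hat{\mathbf z}^{t-1}\|\le Z$, and therefore

$$\|\mathbf v^t\|\le\alpha LZ+s\le\tfrac32\alpha LZ\le\frac{3Z}{4J}.$$

Each $\Gamma_\tau$ is a contraction, so $\|\mathbf z^{t-1}-\hat{\mathbf z}^{t-1}\|\le\sum_{t_0<\tau<t}\|\mathbf u^\tau\|$. The map $\Gamma_t-\mathrm{id}$ is $\alpha L$-Lipschitz. Hence

$$\|\mathbf u^t\|\le\|P_{U_t}\mathbf v^t\|+\|\mathbf c^t\|+\alpha L\sum_{t_0<\tau<t}\|\mathbf u^\tau\|.$$

Take the $\ell_2$ norm over $t\le T$. The last term contributes at most $\alpha LJ\le1/2$ times the left side, so

$$\Big(\sum_t\|\mathbf u^t\|^2\Big)^{1/2}\le2\Big(\sum_t\|P_{U_t}\mathbf v^t\|^2\Big)^{1/2}+2\Big(\sum_t\|\mathbf c^t\|^2\Big)^{1/2}.\tag{4.5}$$

*Step 4: concentration.* We have

$$\sum_t\|P_{U_t}\mathbf v^t\|^2\le\sum_{j=0}^{J-1}\sum_{t=1}^T\|P_{t+j}\mathbf v^t\|^2,\qquad\sum_t\|\mathbf c^t\|^2\le\frac1J\sum_{t=1}^T\|P_{t+J-1}\mathbf z^{t-1}\|^2.$$

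The right sides contain $J+1$ sums over $t$. In each term, a projection $P_\tau$ acts on an $\mathcal F_{\tau-1}$-measurable vector, so the conditional mean of the term is $p$ times the squared norm of that vector.

Fix $\eta>0$. By the Azuma–Hoeffding inequality, outside an event of probability $(J+1)e^{-2\eta^2T}$, the two right sides are at most $\frac9{16}(p+\eta)TZ^2/J$ and $(p+\eta)TZ^2/J$. Then (4.5) gives

$$\sum_t\|\mathbf u^t\|^2\le\frac{49}4\,(p+\eta)\frac{TZ^2}J\le196\,(p+\eta)\frac{L}{\alpha\mu^2}\,s^2T.$$

This is uniform over losses and inputs. Apply (4.2), let $T\to\infty$, and then let $\eta\to0$. ∎

### 4.3. Lower bounds.

Both examples use losses $f_\vartheta=f_0-\vartheta\Delta\langle\mathbf e,\cdot\rangle$ with $\vartheta\in\{0,1\}$. We take $\sigma=\Delta\sqrt T/\nu$, so that $s^2T/(\alpha\sigma)^2=\nu^2$.

*Proof of the lower bound in Theorem 2.2, and of Theorem 2.3(c).* Let $L_0=\min\{L,1/\alpha\}\in[\mu,L]$ and

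$$f_0(\mathbf x)=\frac\mu2\langle\mathbf e,\mathbf x\rangle^2+\frac{L_0}2\|\mathbf x-\langle\mathbf e,\mathbf x\rangle\mathbf e\|^2.$$

The dynamics are linear and the inputs are determined by the transcript. The observer can subtract their effect, so we may assume $\mathbf b^t=\mathbf 0$.

Write $\mathbf x^t=X_t\mathbf e+\mathbf x_\perp^t$ with $\mathbf x_\perp^t\perp\mathbf e$, and put $\rho_0=1-\alpha L_0$. The two components are independent and satisfy

$$X_t=\rho X_{t-1}+\vartheta s-\alpha\sigma\langle\mathbf e,\boldsymbol\xi^t\rangle,\qquad\mathbf x_\perp^t=\rho_0\mathbf x_\perp^{t-1}-\alpha\sigma\boldsymbol\xi_\perp^t.$$

The observer computes

$$Y=\sum_{t=1}^T\frac{\langle\mathbf e_{S_t},\mathbf x^t\rangle}{\sqrt p}=\sum_{t=1}^TX_t+\sum_{t=1}^T\langle\mathbf n_t,\mathbf x_\perp^t\rangle,\qquad\mathbf n_t=\frac{\mathbf e_{S_t}}{\sqrt p}-\mathbf e.$$

The vectors $\mathbf n_t$ are independent, centered and orthogonal to $\mathbf e$, with $\|\mathbf n_t\|^2=q/p$. Given the masks, $Y$ is Gaussian with mean $(1+o(1))\vartheta sT/(\alpha\mu)$. Its variance does not depend on $\vartheta$, and equals

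$$\alpha^2\sigma^2\left[\frac{(1+o(1))T}{(\alpha\mu)^2}+\sum_{t,\tau}\rho_0^{|t-\tau|}\,\frac{1-\rho_0^{2\min\{t,\tau\}}}{1-\rho_0^2}\,\langle\mathbf n_t,\mathbf n_\tau\rangle\right].$$

The diagonal terms of the double sum contribute $(1+o(1))Tq/(p(1-\rho_0^2))$. The terms with $t<\tau$ are centered and pairwise uncorrelated, so their sum has variance $O(T)$. The squared difference of the two means, divided by the variance, therefore converges in probability to $\nu^2a_0$, where

$$a_0=\left(1+\frac{q\,\alpha\mu^2}{p\,L_0(2-\alpha L_0)}\right)^{-1}.$$

The masks are observed, and their law does not depend on $\vartheta$. Applying the Gaussian likelihood ratio test given the masks, and using bounded convergence, we get $\liminf_T\delta_T(\epsilon,\nu)\ge\delta(\epsilon;\nu\sqrt{a_0})$. Thus $a_\star\ge a_0$.

The quantity $L_0(2-\alpha L_0)$ is at least $L$ if $\alpha\le1/L$, and equals $1/\alpha\ge L/2$ otherwise. Hence $a_0\ge\Lambda/(\Lambda+2)$, which completes the proof of Theorem 2.2.

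If $\alpha\ge1/L$, then $a_0=p/(p+q(1-\rho)^2)$. For $q>\rho^2$, the denominator of $a_0$ exceeds that of (2.2) by

$$2\rho\sqrt q\,(1-\sqrt q)-\rho^2p\le\rho(1-\rho)p.$$

For $q\le\rho^2$, the excess is $q(1-\rho)^2\le p\rho^2(1-\rho)/(1+\rho)$, which obeys the same bound. So $a(q,\rho)/a_0\le1+\rho(1-\rho)\le5/4$. ∎

*Proof of Theorem 2.3(b).* Part (a) gives the upper bound. For the lower bound, fix $0\le\rho_1<\min\{\rho,\sqrt q\}$, or $\rho_1=0$ if $\rho=0$. We build a loss whose gradient step turns the withheld part of the signal back towards $\mathbf e$.

*Step 1: the loss.* For a $k$-set $S$ we have $\mathbf e=\sqrt q\,\mathbf e_{S^c}+\sqrt p\,\mathbf e_S$. Let $M_S$ act as

$$\rho_1\begin{bmatrix}\sqrt q&\sqrt p\\ \sqrt p&-\sqrt q\end{bmatrix}$$

on the orthonormal pair $(\mathbf e_{S^c},\mathbf e_S)$, and as zero on its orthogonal complement. Then $M_S$ is symmetric, has norm $\rho_1$, and satisfies

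$$M_S(I-P_S)\mathbf x=\rho_1\langle\mathbf e_{S^c},\mathbf x\rangle\,\mathbf e.\tag{4.6}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $R_0>0$ and $\eta\in(0,1]$, use the standard logarithmic cutoff

$$\psi_S(\mathbf x)=\tfrac12\,\chi\big(\eta\ln(\|\mathbf x\|/R_0)\big)\,\mathbf x^\top M_S\mathbf x.$$

The cutoff factor has gradient $O(\eta/\|\mathbf x\|)$ and Hessian $O(\eta/\|\mathbf x\|^2)$, with constants that depend only on $\chi$. So $\|\nabla^2\psi_S\|\le\rho_1(1+O(\eta))\le\rho$ for small $\eta$, whatever the value of $R_0$.

Choose one point $\mathbf x_S$ for each $k$-set, at mutual distances above $2R_0e^{1/\eta}$, and put

$$f_0(\mathbf x)=\frac1\alpha\Big(\frac{\|\mathbf x\|^2}2-\sum_S\psi_S(\mathbf x-\mathbf x_S)\Big).$$

The summands have disjoint supports. The eigenvalues of $\nabla^2f_0$ therefore lie in $[(1-\rho)/\alpha,(1+\rho)/\alpha]$, which equals $[\mu,L]$ because $\alpha=2/(L+\mu)$. For $\|\mathbf x\|\le R_0$, the gradient step of $f_\vartheta$ maps $\mathbf x_S+\mathbf x$ to $M_S\mathbf x+\vartheta s\mathbf e$.

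*Step 2: the inputs.* Let $\mathbf b^t=\mathbf x_{S_{t-1}}-P_{t-1}\mathbf x^{t-1}$, with $S_0$ an arbitrary $k$-set. This is a function of the previous message. Put $h_t=\langle\mathbf e_{S_t^c},\mathbf x^t\rangle$. By (4.6), as long as $\|\mathbf x^{t-1}\|\le R_0$,

$$\mathbf x^t=(\rho_1h_{t-1}+\vartheta s)\,\mathbf e-\alpha\sigma\boldsymbol\xi^t.\tag{4.7}$$

The recursion (4.7) does not involve $R_0$. Choose $R_0$ so that, for both values of $\vartheta$, its solution stays in the ball of radius $R_0$ for $T$ rounds with probability at least $1-1/T$. Replacing the true run by (4.7) then changes $\mathrm{HS}_\epsilon$ by at most $(1+e^\epsilon)/T$.

*Step 3: the test.* Under (4.7), the hidden value $h_t$ and the observed value $Y_t=\langle\mathbf e_{S_t},\mathbf x^t\rangle$ satisfy

$$h_t=\sqrt q\,(\rho_1h_{t-1}+\vartheta s)+\alpha\sigma\xi_t',\qquad Y_t=\sqrt p\,(\rho_1h_{t-1}+\vartheta s)+\alpha\sigma\xi_t''.$$

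The variables $\xi_t',\xi_t''$ are independent standard Gaussians. This uses only that $\mathbf e_{S_t}\perp\mathbf e_{S_t^c}$ and that $\boldsymbol\xi^t$ is independent of $S_t$ and the past, so it also covers the selection rules of Remark 2.4.

Hence $\sum_tY_t$ is Gaussian, with a variance that does not depend on $\vartheta$. Up to factors $1+o(1)$, its mean and variance are

$$\frac{\vartheta s\sqrt p\,T}{1-\rho_1\sqrt q}\qquad\text{and}\qquad\alpha^2\sigma^2T\Big(1+\frac{p\rho_1^2}{(1-\rho_1\sqrt q)^2}\Big).$$

The squared difference of the means, divided by the variance, tends to

$$\frac{\nu^2p}{(1-\rho_1\sqrt q)^2+p\rho_1^2}=\nu^2a(q,\rho_1).$$

So $\liminf_T\delta_T(\epsilon,\nu)\ge\delta(\epsilon;\nu\sqrt{a(q,\rho_1)})$. Finally, $a(q,\rho_1)\to a(q,\rho)$ as $\rho_1\to\min\{\rho,\sqrt q\}$. ∎

### 4.4. The surplus algorithm.

*Proof of Theorem 2.6.* Shifting each of the $K$ noise vectors of node $i$ by $\mathbf v/\sigma$ turns the run with $f$ into the run with $f'$. Lemma 4.1 gives $\mathrm{HS}_\epsilon(\Pi',\Pi)\le\delta(\epsilon;\nu)$. We construct a test that attains this bound in the limit.

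Write the gradient of node $i$ as $\nabla f+\vartheta\mathbf v$ with $\vartheta\in\{0,1\}$. We drop the index $i$, and from now on superscripts count windows.

*Step 1: the recursion seen by the observer.* Every entry that the node receives is in the transcript. So is the surplus $(1-[B_m^t]_{ii})y_m$ that it gives away, since this amount is zero unless $y_m$ is sent. Composing (2.3) over one window therefore gives

$$\begin{bmatrix}x_m^{\ell+1}\\y_m^{\ell+1}\end{bmatrix}=\begin{bmatrix}\bar a_m^\ell&\gamma\\1-\bar a_m^\ell&1-\gamma\end{bmatrix}\begin{bmatrix}x_m^\ell\\y_m^\ell\end{bmatrix}+\mathbf c_m^\ell-\alpha_\ell\begin{bmatrix}[\nabla f(\mathbf x^\ell)+\vartheta\mathbf v+\sigma\boldsymbol\xi^\ell]_m\\0\end{bmatrix}.\tag{4.8}$$

Here $\bar a_m^\ell\in[0,1]$ is the product of the self-weights $[A_m^t]_{ii}$ over the window. Both $\bar a_m^\ell$ and $\mathbf c_m^\ell$ are functions of the transcript. The matrix in (4.8) is column-stochastic.

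Call $m$ *exposed* at $\ell\ge1$ if both $x_m^\ell$ and $y_m^\ell$ are sent in the first round of window $\ell$. This has probability $\pi\ge p^2$, independently of the past. All coordinates count as exposed at $\ell=0$.

The observer maintains estimates $(\hat{\mathbf x}^\ell,\hat{\mathbf y}^\ell)$. They follow (4.8), with $\nabla f(\hat{\mathbf x}^\ell)$ in place of the noisy gradient. At the start of each window, the exposed coordinates are overwritten by their true values.

*Step 2: the estimation error.* Let $E_\ell=\mathbb E\big(\|\mathbf x^\ell-\hat{\mathbf x}^\ell\|_1+\|\mathbf y^\ell-\hat{\mathbf y}^\ell\|_1\big)$, evaluated after overwriting. A column-stochastic matrix does not increase the $\ell_1$ norm. Hence $E_0=0$ and

$$E_{\ell+1}\le(1-\pi)\Big[(1+\alpha_\ell\sqrt d\,L)E_\ell+\alpha_\ell(\sqrt d\,\Delta+d\sigma)\Big].$$

Take $L=0$ if $f$ is linear. In both cases of the theorem, $\alpha_\ell L\to0$ and $\alpha_\ell/\alpha_{\ell+1}\to1$. Also $\Delta/\sigma\le\nu$. Dividing the recursion by $\sigma\alpha_{\ell+1}$ shows that

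$$E_\ell\le C_1\sigma\alpha_\ell,\tag{4.9}$$

with $C_1$ independent of $\ell$ and $K$.

*Step 3: the statistic.* Put

$$\mathbf r^\ell=\vartheta\mathbf v+\sigma\boldsymbol\xi^\ell+\big(\nabla f(\mathbf x^\ell)-\nabla f(\hat{\mathbf x}^\ell)\big).$$

The columns of the matrix in (4.8) sum to one, so window $\ell$ changes $x_m+y_m-\hat x_m-\hat y_m$ by $-\alpha_\ell r_m^\ell$. If $\tau<\tau'\le K-1$ are consecutive exposures of $m$, the observer thus learns $\sum_{\tau\le\ell<\tau'}\alpha_\ell r_m^\ell$.

Set $w_{\ell m}=\alpha_\ell/\alpha_\tau$ for $\tau\le\ell<\tau'$, and $w_{\ell m}=0$ from the last exposure of $m$ onwards. The observer can compute

$$Y=\frac1{\sigma\Delta\sqrt K}\sum_{m=1}^d\sum_{\ell=0}^{K-1}v_m\,w_{\ell m}\,r_m^\ell.$$

The weights lie in $[0,1]$ and depend only on the masks. Since $\zeta\le1$, we have $1-\alpha_\ell/\alpha_\tau\le(\ell-\tau)/(\ell+1)$. The time since the last exposure has mean at most $1/\pi$, so

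$$\mathbb E(1-w_{\ell m})\le\frac1{\pi(\ell+1)}+(1-\pi)^{K-1-\ell}.$$

Hence $\mathbb E\sum_\ell(1-w_{\ell m})=O(\ln K)$. For each $m$, the averages of $w_{\ell m}$ and of $w_{\ell m}^2$ over $\ell<K$ tend to one in probability.

Now consider the three terms of $\mathbf r^\ell$. The contribution of the first to $Y$ tends in probability to $\vartheta\Delta\sqrt K/\sigma=\vartheta\nu$. Given the masks, the contribution of the second is a centered Gaussian whose variance tends to one in probability. By (4.9), the contribution of the third has expected absolute value at most

$$\frac{C_1L}{\sqrt K}\sum_{\ell<K}\alpha_\ell,$$

which tends to zero when $\zeta>1/2$ or $L=0$.

Thus $Y$ converges in law to $N(\vartheta\nu,1)$. The event $\{Y>\nu/2+\epsilon/\nu\}$ gives $\liminf_K\mathrm{HS}_\epsilon(\Pi',\Pi)\ge\delta(\epsilon;\nu)$. ∎

## 5. Conclusion.

For a single-state node with a smooth strongly convex loss and a constant step $\alpha\le2/(L+\mu)$, random sparsification multiplies the required noise variance, in the worst case and over long horizons, by a factor of order $\min\{1,(1-q)L/(\alpha\mu^2)\}$. A large saving thus requires the transmitted fraction to be well below $\alpha\mu^2/L$. Under the conditions of Theorem 2.6, the surplus algorithm obtains no saving, because the sum of its two state variables retains every noisy gradient until it is observed.

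We have not determined the exact factor for $\alpha<2/(L+\mu)$, and the constant $196$ is not optimized. Projections, minibatch sampling and observers who see only some of the links are not covered and remain to be studied.
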